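# PIECEWISE MONOTONIC PATHS AND THEIR VALUE LOSS IN MULTI-SECTOR OPTIMAL GROWTH MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal paths of concave growth models can be cyclic or chaotic. Numerical examples of Akao suggest that, with one state variable, little is lost by following a monotonic path instead. This study asks how simple a nearly optimal path can be when there are many capital goods. We consider deterministic, discrete-time models with a convex technology, possible inaction, free disposal, and a nonnegative, bounded, concave utility function. Already with two goods, monotonic paths can lose almost all of the value. We therefore allow each capital stock to change direction at most $K$ times. For any fixed bound on the ratio of peak utility to optimal average utility, we determine the order of the worst value loss ratio over all such models, all discount factors, and all numbers of goods. The order is $(\log K)/K$ if every reachable stock can be maintained, and $(\log K)^2/K$ if this is assumed only of the initial stock. Without a condition of this kind, the worst loss ratio is one for every $K$. No smoothness or strict concavity is needed. The logarithmic lower bounds use $O(K^2)$ goods, while two goods suffice to force a loss of order $1/K$.

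**Keywords.** Business cycle; Chaotic optimal path; Multi-sector growth; Piecewise monotonic path; Value loss.

**2020 MSC.** 91B62, 90C39.

## 1. INTRODUCTION

Concavity does not make optimal growth simple. Optimal paths may cycle [2], may follow any sufficiently smooth map if discounting is heavy [3], and may be chaotic at discount factors close to one [12]. In models with capital of different ages, fluctuations can persist at every discount factor [10]. These results say little about how much the fluctuations are worth. It could be that a planner has to reproduce every swing, or it could be that a much simpler path always does nearly as well.

Akao [1] takes up this question for one state variable and a unimodal policy function. In three chaotic examples, he reports that the best monotonic path loses a fraction of the optimal value of order at most $10^{-5}$. He expects small losses to be common, because heavy discounting makes future fluctuations unimportant and light discounting tends to make them narrow. This study looks for a general theorem behind that expectation, in the multi-sector framework of turnpike theory [5, 9].

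Monotonicity itself turns out to be too demanding. With two goods, monotonic paths can lose almost everything at any discount factor (Proposition 3.1). We therefore count *reversals*, that is, changes in the direction of a capital stock, and allow at most $K$ of them for each good over the whole infinite horizon. The monotonic paths of [1] are the case $K=0$. One can always follow an optimal path for $K$ periods and then stop, but this guarantees nothing as the discount factor approaches one. The question is whether a fixed number of reversals is enough for all discount factors and all numbers of goods at once.

We show that it is, and we find the exact rate. Assume a convex technology with possible inaction and free disposal, and a nonnegative, bounded, concave utility function. Let $B$ bound the ratio of peak utility to optimal average utility, and call a stock sustainable if it can be maintained from one period to the next. Then the worst value loss ratio is of order

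$$
\frac{\log K\,\log (eB)}{K}\qquad\text{or}\qquad \frac{\log K\,\log (KB)}{K}.
$$

The first order applies if every reachable stock is sustainable, as in [1]. The second applies if only the initial stock is assumed to be. The upper bounds hold for all $K\ge2$ and $B\ge1$ (Theorem 4.1), and the matching lower bounds hold whenever $B\le e^{\sqrt K}$ (Theorem 4.2). The constants are absolute. The second upper bound extends to initial stocks that depreciate when left idle, at the cost of a factor that compares depreciation with discounting.

The upper bounds rest on a construction that does not depend on the details of the technology. The economy is divided into parts that follow the same path with different delays. This makes rapid fluctuations very small, though it need not reduce their number. We then scrap a tiny share of the capital on a fixed schedule. The schedule forces a high derivative of every stock to be nonnegative on each of a few time intervals, and Rolle's theorem bounds the number of reversals. The lower bounds show that delay is unavoidable: damping all frequencies in a fixed band by a power of $K$ requires a delay of order $\log K$ periods.

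Several ingredients are classical. Averaging feasible programs is a basic tool of convex growth theory [5, 9], and staggering one program in time is the idea behind the normal forest of Mitra and Wan [11]. Gamma kernels and the counting of sign changes belong to the theory of total positivity [8]. The inequality behind our lower bounds is the one underlying the Paley–Wiener criterion for causal filters [13]; see [6, Chapter II].

Apart from [1], the closest work we know is that of Caponigro, Ghezzi, Piccoli, and Trélat [4]. They approximate chattering optimal controls by controls of bounded variation, and obtain rates from controllability and from assumptions on the switching times of the given problem. Wang, Estes, and Richard [14] study formulations of stochastic programs in which a plan may be revised at most $K$ times. The neighborhood turnpike theorem [9] limits long-run fluctuations in a fixed, suitably concave model as discounting vanishes. We are not aware of an earlier bound on the loss from limiting reversals that is uniform in the technology, the discount factor, and the dimension.

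Section 2 sets out the model, and Section 3 constructs paths with few reversals. Section 4 states the upper and lower bounds on their value loss, and Section 5 comments on them. The proofs are collected in the Appendix.

## 2. MODEL

### 2.1. Optimal growth model

There are $n\ge1$ capital goods. Inequalities between vectors are coordinatewise, and $\log$ is the natural logarithm. An economy is a triple $(D,u,\rho)$, where $D\subset\mathbb R^n_+\times\mathbb R^n_+$ is the production possibility set, $u:D\to\mathbb R_+$ is the utility function, and $\rho\in(0,1)$ is the discount factor. A path $\mathbf x=\{x_t\}_{t\ge0}$ is feasible if $(x_t,x_{t+1})\in D$ for all $t$. Put

$$
U(\mathbf x)=\sum_{t=0}^\infty\rho^t u(x_t,x_{t+1}),\qquad V(x_0)=\sup\{U(\mathbf x):\mathbf x\text{ is feasible from }x_0\}.
$$

Let $\bar u$ be the supremum of $u(x_t,x_{t+1})$ over all dates and all feasible paths from the initial stock $x_0$. The following assumptions are maintained throughout.

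- **(A.D1)** $D$ is convex and $(0,0)\in D$.
- **(A.D2)** If $(x,y)\in D$, $x'\ge x$, and $0\le y'\le y$, then $(x',y')\in D$.
- **(A.U1)** $u$ is concave, nondecreasing in $x$, and nonincreasing in $y$.
- **(A.U2)** $\bar u<\infty$ and $V(x_0)>0$.

We do not assume that an optimal path exists or is unique. The ratio of peak utility to optimal average utility is

$$
B(x_0):=\frac{\bar u}{(1-\rho)V(x_0)}\ge1 .
$$

**Definition 2.1.** A stock $x$ is *sustainable* if $(x,x)\in D$. It is *reachable* if it occurs on some feasible path from $x_0$. In particular, $x_0$ is reachable.

Thus $x_0$ is sustainable exactly when the constant path is feasible. The model of [1], with a convex production set and $x_0\in(0,1]$, satisfies our assumptions, and all its reachable stocks are sustainable.

### 2.2. Piecewise monotonic path

**Definition 2.2.** The number of *reversals* of a real sequence $\{z_t\}$ is the number of sign changes in the list of its increments $z_{t+1}-z_t$, zeros being ignored. A path is *$K$-monotonic* if each of its $n$ coordinates has at most $K$ reversals.

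Let $V_K(x_0)$ be the supremum of $U$ over feasible $K$-monotonic paths from $x_0$. The *value loss ratio* is

$$
L_K:=1-\frac{V_K(x_0)}{V(x_0)} .
$$

For $n=1$ and $u(0,0)=0$, the ratio $L_0$ is the one studied in [1]. Two elementary facts will be useful.

- **(F.1)** Joining two lists with $q$ and $q'$ sign changes gives a list with at most $q+q'+1$ sign changes.
- **(F.2)** $L_K\le B(x_0)\rho^K$.

For (F.2), follow a nearly optimal path up to date $K$ and hold no capital afterwards.

## 3. CONSTRUCTION OF PIECEWISE MONOTONIC PATHS

We first record why reversals have to be allowed.

**Proposition 3.1.** *For every $\rho\in(0,1)$ and $\varepsilon>0$, there is a two-good economy in which every stock is sustainable, $B(x_0)\le\rho^{-2}$, and $L_0\ge1-\varepsilon$.*

In this example, one good must be run down to build the machines that later produce it. A single reversal repairs the loss there. The next proposition applies to an arbitrary path, however often it turns.

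**Proposition 3.2.** *Suppose that $(x_0,\theta x_0)\in D$ for some $\theta\in(0,1]$, and put $\delta=1-\rho+\log(1/\theta)$. Let $T,N\ge1$ be integers and let $j\ge2$ be an even integer. For every feasible path $\mathbf x$ from $x_0$, there is a feasible path $\mathbf y$ from $x_0$ with the following properties.*

**(a)** *Each coordinate of $y_0,\dots,y_T$ has at most $N(j+1)-1$ reversals.*

**(b)** $\displaystyle U(\mathbf y)\ge\Big(1-\frac{150\,\delta T}{N}-\frac{N}{2^{j}}\Big)U(\mathbf x).$

The case $\theta=1$ is that of a sustainable initial stock. To describe $\mathbf y$, let $z(t)$ be an average of delayed copies of $\mathbf x$, where the delay has a gamma distribution with mean at most $150T/N$. Divide $[0,T)$ into $N$ blocks of length $h=T/N$. On the block starting at $kh$, the path is a constant multiple of

$$
z(t)+2^{-j}e^{-j(t-kh)/h}\,z(kh).
$$

The second term is the capital that is being scrapped. It is exponentially small in $j$, but its $j$-th derivative is large enough to cancel any negative part of $z^{(j)}$. This happens for all goods at once, which is why $n$ does not appear. The two losses in (b) are due to delay and to scrapping, and balancing them gives the following.

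**Corollary 3.3.** *In the setting of Proposition 3.2, let $K\ge2$ be an integer and let $\tau\ge\max\{1,\delta T\}$. There is a feasible path $\mathbf y$ from $x_0$ such that each coordinate of $y_0,\dots,y_T$ has at most $K-1$ reversals and*

$$
U(\mathbf y)\ge\Big(1-C_1\tau\frac{\log K}{K}\Big)U(\mathbf x),\qquad C_1=2500 .
$$

## 4. VALUE LOSS

### 4.1. Upper bound of the value loss ratio

**Theorem 4.1.** *There is an absolute constant $C$ such that the following hold for every $n$, every economy and initial stock satisfying the assumptions of Section 2.1, every $B\ge B(x_0)$, and every integer $K\ge2$.*

**(a)** *If $x_0$ is sustainable, then $\displaystyle L_K\le C\,\frac{\log K\,\log(KB)}{K}$.*

**(b)** *If every reachable stock is sustainable, then $\displaystyle L_K\le C\,\frac{\log K\,\log(eB)}{K}$.*

**(c)** *If $(x_0,\theta x_0)\in D$ for some $\theta\in(0,1]$, then*

$$
L_K\le C\Big(1+\frac{\log(1/\theta)}{1-\rho}\Big)\frac{\log K\,\log(KB)}{K}.
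$$

Part (c) covers every initial stock in a model where capital can be left idle and a fraction at least $\theta$ of each good survives. The extra factor is essentially one plus the ratio of the depreciation rate to the discount rate. It stays bounded when the period is shortened and the annual rates are held fixed.

### 4.2. Lower bound of the value loss ratio

Neither (a) nor (b) can be improved in order.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$ be an integer and let $1\le B\le e^{\sqrt K}$. For each of the two statements below, there is an economy with $O(K^2)$ goods and an initial stock with $B(x_0)\le B$ for which it holds.*

**(a)** *The initial stock is sustainable, and $\displaystyle L_K\ge c\,\frac{\log K\,\log(KB)}{K}$.*

**(b)** *Every stock is sustainable, and $\displaystyle L_K\ge c\,\frac{\log K\,\log(eB)}{K}$.*

These economies have linear activities and a discount factor chosen according to $K$ and $B$. Production passes through a long sequence of stages, and the stages require materials in amounts that oscillate at many different frequencies.

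The last proposition shows that many goods are needed at most for the logarithms. It also shows that some condition on the initial stock is indispensable.

**Proposition 4.3.** *Let $\rho\in(0,1)$ and $K\ge0$.*

**(a)** *There is a two-good economy in which every stock is sustainable, $B(x_0)=1$, and $L_K\ge(1-\rho)\rho^{K+2}/2$. For $\rho=1-1/(K+3)$, this is at least $1/(2e(K+3))$.*

**(b)** *There is a two-good economy with $B(x_0)=1$ and an unsustainable initial stock in which $L_K\ge\rho^{K+2}$.*

Table 1 collects the results. The supremum is taken over all $n$, all $\rho$, and all economies of the stated kind with $B(x_0)\le B$.

**Table 1.** Worst value loss ratio as $K\to\infty$, for fixed $B\ge1$

| Stocks assumed to be sustainable | Order of $\sup L_K$ |
|---|---|
| All reachable stocks | $(\log K)/K$ |
| The initial stock | $(\log K)^2/K$ |
| None | $1$ |

## 5. DISCUSSION

The results support the view of [1] that simple paths can replace complicated ones, with a change in the meaning of simple. A planner with several goods may need to reverse direction. But under the conditions of Theorem 4.1(a), the number of reversals per good needed for a given accuracy is bounded in terms of that accuracy and $B$ alone. It does not depend on how often the optimal path turns. The explanation requires neither heavy discounting nor narrow fluctuations. In a convex economy, rapid fluctuations can be averaged out by staggering production, and the cost of doing so is mainly the interest on a short delay.

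The difference between the first two rows of Table 1 also has an economic meaning. If every reachable stock can be maintained, the planner can introduce further delays at later dates, when discounting has made them cheap. If work in progress perishes, the delays must be chosen at the start, and this costs one more logarithm.

Theorem 4.1 bears on the frictions discussed in [1]. Suppose that all reachable stocks are sustainable, that $B$ is fixed, and that the planner pays $\kappa V(x_0)$ times the largest number of reversals of any good. Choose $K$ of order $\sqrt{\log(1/\kappa)/\kappa}$. As $\kappa\to0$, the total loss ratio, including this payment, is $O(\sqrt{\kappa\log(1/\kappa)})$. Any path that is optimal under the friction therefore has $O(\sqrt{\log(1/\kappa)/\kappa})$ reversals per good, uniformly in $n$ and $\rho$.

There are three limitations. First, the theorems determine orders of magnitude. The proof gives $C=10^5$, so it does not explain the very small numbers reported in [1], and (F.2) is the better bound when $K(1-\rho)$ is large. Second, different goods may reverse at different dates. A $K$-monotonic path consists of at most $nK+1$ successive monotonic plans, so a bound in terms of common revision dates involves $n$. These plans are coordinated in advance, unlike the revised paths in [1]. Third, we do not know whether the logarithms are needed when the number of goods is fixed.

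## 6. APPENDIX

### 6.1. Proposition 3.1

Fix $M>1$. For $x,y\ge0$, let $(x,y)\in D$ if there is $a\in[0,x^1]$ such that

$$
y^1\le x^1-a+Mx^2,\qquad y^2\le x^2+a .
$$

Let $u(x,y)=\min\{x^1/M,1\}$ and $x_0=(1,0)$. The assumptions hold, and $a=0$ shows that every stock is sustainable. The path $(1,0),(0,1),(M,1),(M,1),\dots$ is feasible. Hence $V(x_0)\ge\rho^2/(1-\rho)$ and $B(x_0)\le\rho^{-2}$.

Consider a feasible $0$-monotonic path. If good 1 is nonincreasing, its stock never exceeds 1. If it is nondecreasing, then $x_t=(1,0)$ forces $a=0$ and $x_{t+1}=(1,0)$, so the path is constant. In both cases $U\le1/(M(1-\rho))$. Thus $L_0\ge1-1/(M\rho^2)$, and we take $M$ large. □

### 6.2. Proposition 3.2

Put $d=4j$. Let $W(r)=r^de^{-r}/d!$ for $r>0$ and $W(r)=0$ for $r\le0$. This is a probability density of class $C^{d-1}$ with mean $d+1$, and $e^rW(r)$ is nondecreasing.

**Lemma 6.1.** *For all $r\in\mathbb R$ and $0\le v\le j/33$, we have $W^{(j)}(r+v)\ge-6^jW(r)$.*

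*Proof.* Differentiating $rW'=(d-r)W$ a total of $i$ times gives, for $r>0$,

$$
rW^{(i+1)}=(d-i-r)W^{(i)}-iW^{(i-1)} .
$$

Let $0<r\le j$. Then $W'(r)\ge W(r)>0$. If $1\le i<j$ and $W^{(i)}(r)\ge W^{(i-1)}(r)>0$, then

$$
rW^{(i+1)}(r)\ge(d-2i-r)W^{(i)}(r)\ge rW^{(i)}(r).
$$

By induction, $W^{(j)}\ge0$ on $(-\infty,j]$. This proves the claim when $r+v\le j$.

Now let $r+v>j$. Leibniz's rule gives

$$
|W^{(j)}(r+v)|\le\Big(1+\frac d{r+v}\Big)^jW(r+v)\le5^jW(r+v).
$$

Since $r>32j/33$, we have $(\log W)'\le33/8-1<4$ on $[r,r+v]$. Therefore $W(r+v)\le e^{4j/33}W(r)$. The claim follows from $5e^{4/33}<6$. □

**Lemma 6.2.** *If $f$ is of class $C^j$ on an interval and $f^{(j)}\ge0$ there, then the sequence of its values at the integers of that interval has at most $j-1$ reversals.*

*Proof.* Otherwise, by the mean value theorem, $f'$ takes values of strictly alternating sign at $j+1$ increasing points. Applying the mean value theorem $j-1$ more times gives two points at which $f^{(j)}$ has opposite signs, a contradiction. □

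**Proof of Proposition 3.2.** Put $h=T/N$. If $150\delta h\ge1$, the path $(x_0,0,0,\dots)$ has the required properties. So assume $150\delta h<1$.

*Step 1: the weights.* Define

$$
\lambda=\frac{j}{33h},\qquad \mu=33\lambda=\frac jh,\qquad\eta=2^{-j},\qquad w(r)=\lambda W(\lambda r),\qquad w_l=\int_l^{l+1}w(r)\,dr .
$$

The density $w$ has mean $(d+1)/\lambda\le150h$. Hence

$$
\sum_{l\ge0}w_l\rho^l\ge1-(1-\rho)\sum_{l\ge0}lw_l\ge1-150(1-\rho)h. \tag{A.1}
$$

Let $\gamma=\log(1/\theta)$ and $Z=\sum_{l\ge0}w_l\theta^{-l}\ge1$. We have $(d+1)\gamma/\lambda\le150\gamma h<1$, and $Z\le\int w(r)e^{\gamma r}dr=(1-\gamma/\lambda)^{-(d+1)}$. Bernoulli's inequality gives

$$
Z^{-1}\ge1-150\gamma h. \tag{A.2}
$$

For real $\sigma$ and real $t\in[kh,(k+1)h)$, where $0\le k<N$, set

$$
a(\sigma,t)=Z^{-1}(1+\eta)^{-k-1}\Big[w(t-\sigma)+\eta e^{-\mu(t-kh)}w(kh-\sigma)\Big].
$$

For $t\ge T$, set $a(\sigma,t)=Z^{-1}(1+\eta)^{-N}w(t-\sigma)$.

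We claim that $t\mapsto a(t-r,t)$ is nonincreasing for each fixed $r$. On block $k$, with $v=t-kh$, it equals

$$
Z^{-1}(1+\eta)^{-k-1}\big[w(r)+\eta e^{-\mu v}w(r-v)\big].
$$

This is nonincreasing in $v$, because $\mu\ge\lambda$ and $e^{\lambda r}w(r)$ is nondecreasing in $r$. It starts at $Z^{-1}(1+\eta)^{-k}w(r)$ and stays at or above $Z^{-1}(1+\eta)^{-k-1}w(r)$, which is the value at $t=(k+1)h$. This proves the claim.

For integers $s$ and $t\ge0$, let $a_s(t)=\int_{s-1}^sa(\sigma,t)\,d\sigma$. The claim gives

$$
a_{s+1}(t+1)\le a_s(t),\qquad Z^{-1}(1+\eta)^{-N}w_{t-s}\le a_s(t)\le Z^{-1}w_{t-s}. \tag{A.3}
$$

In particular, $a_s(t)=0$ for $s>t$. Also $a_s(0)=Z^{-1}w_{-s}$.

*Step 2: feasibility and value.* Extend $\mathbf x$ by $x_s=\theta^sx_0$ for $s<0$. For real $t\ge0$, define

$$
y(t)=\int_{\mathbb R}a(\sigma,t)\,x_{\lceil\sigma\rceil}\,d\sigma .
$$

At integer dates, put $y_t=y(t)=\sum_{s\le t}a_s(t)x_s$. By the definition of $Z$, we have $y_0=x_0$.

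For $s<0$, we have $(x_s,x_{s+1})=\theta^s(x_0,\theta x_0)$. By (A.3),

$$
\sum_{s<0}a_s(t)\theta^s+\sum_{s=0}^ta_s(t)\le Z^{-1}\sum_{l\ge0}w_l\theta^{-l}=1 .
$$

Thus $\big(y_t,\sum_sa_s(t)x_{s+1}\big)$ is a convex combination of $(0,0)$, $(x_0,\theta x_0)$, and the points $(x_s,x_{s+1})$ with $0\le s\le t$. It therefore lies in $D$. Again by (A.3),

$$
y_{t+1}=\sum_sa_{s+1}(t+1)x_{s+1}\le\sum_sa_s(t)x_{s+1}.
$$

Free disposal shows that $\mathbf y$ is feasible. By (A.U1) and $u\ge0$,

$$
u(y_t,y_{t+1})\ge\sum_{s=0}^ta_s(t)u(x_s,x_{s+1}).
$$

Multiplying by $\rho^t$, summing, and using (A.3), we get

$$
U(\mathbf y)\ge Z^{-1}(1+\eta)^{-N}\Big(\sum_{l\ge0}w_l\rho^l\Big)U(\mathbf x).
$$

Each of the three factors in front of $U(\mathbf x)$ lies in $[0,1]$. So (b) follows from (A.1), (A.2), and $(1+\eta)^{-N}\ge1-N\eta$.

*Step 3: reversals.* Let $z(t)=\int w(t-\sigma)x_{\lceil\sigma\rceil}d\sigma$. We may differentiate $j$ times under the integral, since $w\in C^j$ vanishes on $(-\infty,0]$ and $\gamma<\lambda$. On block $k$, the function $y(t)$ is a positive constant times

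$$
z(t)+\eta e^{-\mu(t-kh)}z(kh).
$$

Since $\lambda h=j/33$, Lemma 6.1 gives $w^{(j)}(t-\sigma)\ge-(6\lambda)^jw(kh-\sigma)$ on this block. All stocks are nonnegative, so

$$
z^{(j)}(t)\ge-(6\lambda)^jz(kh).
$$

Since $j$ is even and $\mu h=j$, we also have

$$
\frac{d^j}{dt^j}\,\eta e^{-\mu(t-kh)}\ge\eta\mu^je^{-j}=\Big(\frac{33\lambda}{2e}\Big)^j\ge(6\lambda)^j .
$$

Therefore every coordinate of $y^{(j)}$ is nonnegative on each block.

Fix a coordinate. By Lemma 6.2, the increments with both dates in a given block have at most $j-1$ sign changes. For every other increment with $t<T$, the interval $(t,t+1]$ contains one of $h,2h,\dots,Nh$, so there are at most $N$ of these. The first $T$ increments thus consist of at most $N$ lists lying within blocks and at most $N$ single terms. By (F.1), they have at most $N(j-1)+2N-1$ sign changes. This proves (a). □

### 6.3. Corollary 3.3

Take $j=2\lceil\log_2K\rceil$ and $N=\lfloor K/(j+1)\rfloor$. Then $j+1\le5\log_2K\le8\log K$. If $N=0$, then $C_1\tau(\log K)/K>1$, and the path $(x_0,0,0,\dots)$ suffices. Otherwise $N\ge K/(2(j+1))$, and

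$$
\frac{150\delta T}{N}+\frac N{2^j}\le2400\,\tau\frac{\log K}K+\frac1K\le C_1\tau\frac{\log K}K .
$$

Since $N(j+1)-1\le K-1$, Proposition 3.2 gives the result. □

### 6.4. Theorem 4.1

We prove the theorem with $C=40C_1$. We repeatedly use $\rho^T\le e^{-(1-\rho)T}$.

**(a) and (c).** Part (a) is the case $\theta=1$ of (c). Take $T=\lceil\log(KB)/(1-\rho)\rceil$. Then $(1-\rho)T\le3\log(KB)$ and $\rho^T\le1/(KB)$. Apply Corollary 3.3 to any feasible $\mathbf x$ with

$$
\tau=\frac{3\delta}{1-\rho}\log(KB),
$$

and replace $y_t$ by $0$ for $t>T$. The new path is feasible and, by (F.1), $K$-monotonic. The replacement costs at most $\rho^T\bar u/(1-\rho)\le V(x_0)/K$. Letting $U(\mathbf x)\to V(x_0)$, we obtain

$$
L_K\le\frac{3C_1\delta}{1-\rho}\,\frac{\log K\,\log(KB)}K+\frac1K,
$$

which implies (c).

**(b).** Define

$$
\phi(K)=\frac{1-\rho}{\bar u}\,\sup\{V(x)-V_K(x):x\text{ is reachable}\}\in[0,1].
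$$

Let $K\ge4$, $K'=\lceil K/2\rceil$, and $K''=\lfloor K/2\rfloor$, so that $K''\ge\max\{2,K/3\}$. Every reachable stock $x$ is sustainable, so Corollary 3.3 applies from $x$ with $\theta=1$ and $K'$ in place of $K$.

The resulting stock $y_T$ is reachable, and the continuation of $\mathbf y$ from it is worth at most $V(y_T)$. Replace that continuation by a nearly best $K''$-monotonic path from $y_T$. By (F.1), the whole path is $K$-monotonic. Hence, whenever $\tau\ge\max\{1,(1-\rho)T\}$,

$$
V(x)-V_K(x)\le2C_1\tau\frac{\log K}K\,V(x)+\rho^T\phi(K'')\frac{\bar u}{1-\rho}. \tag{A.4}
$$

First take $T=\lceil2/(1-\rho)\rceil$ and $\tau=3$. Since $V(x)\le\bar u/(1-\rho)$, (A.4) gives

$$
\phi(K)\le6C_1\frac{\log K}K+e^{-2}\phi(K'').
$$

The bound $\phi(K)\le12C_1(\log K)/K$ is trivial for $K=2,3$. It follows for all $K\ge2$ by induction, because $6+36e^{-2}<12$.

Now apply (A.4) at $x=x_0$ with $T=\lceil\log(eB)/(1-\rho)\rceil$ and $\tau=2\log(eB)$. We have $\rho^T\bar u/(1-\rho)\le V(x_0)$, and therefore

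$$
L_K\le4C_1\frac{\log K\,\log(eB)}K+36C_1\frac{\log K}K .
$$

This proves (b) for $K\ge4$. For $K=2,3$, the asserted bound exceeds one. □

### 6.5. Theorem 4.2

It suffices to treat $K\ge K_0$ for an absolute constant $K_0$. For smaller $K$, the expressions multiplying $c$ are bounded, and Proposition 4.3(a), proved independently below, gives the result after $c$ is reduced. In what follows, "for large $K$" refers to an absolute threshold.

The proof uses one fact from complex analysis.

**Lemma 6.3.** *Let $G(z)=\sum_{l\ge0}g_lz^l$, where $g_l\ge0$, $\sum_lg_l\le1$, and $G(\rho)>0$. Let $I=[3\pi/5,4\pi/5]$. Then*

$$
\frac1{|I|}\int_I\log\frac1{|G(e^{-i\omega})|}\,d\omega\le\frac{20}{1-\rho}\log\frac1{G(\rho)} .
$$

*Proof.* For each $m>0$, the function $\max\{\log|G|,-m\}$ is continuous on the closed unit disc and subharmonic inside. It is therefore at most the Poisson integral of its boundary values [7, Chapter 17]. Letting $m\to\infty$ gives the Poisson–Jensen inequality

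$$
\log G(\rho)\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\rho^2}{|e^{i\omega}-\rho|^2}\log|G(e^{-i\omega})|\,d\omega .
$$

The kernel is at least $(1-\rho)/2$, we have $\log|G|\le0$, and $|I|=\pi/5$. The lemma follows. □

**Proof of Theorem 4.2.**

*Step 1: the economies.* Put $T=12K+13$ and

$$
\tau=\begin{cases}\log(eB)+\frac18\log K&\text{in case (a)},\\ \log(eB)&\text{in case (b)},\end{cases}\qquad \rho=e^{-\tau/T},\qquad s_0=\Big\lfloor\frac{T\log B}{\tau}\Big\rfloor .
$$

Then $1\le\tau\le2\sqrt K<T$ and $s_0<T$. Moreover,

$$
1-\rho\ge\frac\tau{2T},\qquad\rho^{-s_0}\le B,\qquad\rho^{s_0-T}\le\begin{cases}e^2K^{1/8}&\text{in case (a)},\\ e^2&\text{in case (b)}.\end{cases} \tag{A.5}
$$

Choose a set $\Omega\subset I$ of at most $T^2$ points such that every point of $I$ is within $T^{-2}$ of $\Omega$. There is one *stage good* for each $s=0,\dots,T+1$ and one *material* for each $\omega\in\Omega$. Let $\xi_s$ be the bundle consisting of one unit of stage good $s$ and $1+\cos(\omega s)$ units of each material $\omega$. Put $\xi_{T+2}=\xi_{T+1}$. Activity $s$ turns $\xi_s$ into $\xi_{s+1}$.

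In case (b), a nonnegative pair $(x,y)$ belongs to $D$ if there are activity levels $J^0,\dots,J^{T+1}\ge0$ with

$$
\sum_sJ^s\le1,\qquad\sum_sJ^s\xi_s\le x,\qquad y\le x+\sum_sJ^s(\xi_{s+1}-\xi_s). \tag{A.6}
$$

In case (a), we require in addition that, for $1\le s\le T$, the amount of stage good $s$ in $y$ be at most $J^{s-1}$. Thus these goods perish unless they are processed. In both cases, $u(x,y)$ is the maximum of $\sum_{s\ge s_0}J^s$ over the admissible activity levels, and $x_0=\xi_0$.

The constraints are linear, so $D$ is convex and $u$ is concave. Inaction, free disposal, and the monotonicity of $u$ are immediate. Taking $J=0$ shows that $x_0$ is sustainable in case (a) and that every stock is sustainable in case (b). The path $\{\xi_{\min\{t,T+1\}}\}$ is feasible and yields utility 1 from date $s_0$ on. Hence $\bar u=1$ and $V(x_0)\ge\rho^{s_0}/(1-\rho)$. By (A.5), $B(x_0)\le B$.

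*Step 2: a feasible path as a random delay.* Let $\mathbf y$ be any feasible path from $\xi_0$, and let $J_t$ attain $u(y_t,y_{t+1})$. We construct a Markov chain with $X_0=0$ and $X_{t+1}\in\{X_t,X_t+1\}$. Write $f_t^s$ for the probability that $\min\{X_t,T+1\}=s$. On this event, the chain moves at date $t$ with probability $J_t^s/f_t^s$.

The chain is well defined, and

$$
\sum_sJ_t^s\xi_s\le y_t\le\sum_sf_t^s\xi_s . \tag{A.7}
$$

Indeed, the first inequality is part of (A.6), and the second holds at $t=0$. If (A.7) holds at $t$, its stage coordinates give $J_t^s\le f_t^s$, so the transition is defined. The last inequality of (A.6) then gives the second inequality of (A.7) at $t+1$.

Define the lag $R_t=t-X_t$, which is nondecreasing in $t$. Let

$$
\ell_t=1-\sum_sJ_t^s=\Pr(R_{t+1}=R_t+1).
$$

Let $\nu_s\in[s,\infty]$ be the date at which the chain moves from $s$ to $s+1$. Then

$$
U(\mathbf y)=\mathbb E\sum_{s\ge s_0}\rho^{\nu_s}.
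$$

In particular, $V(x_0)=\rho^{s_0}/(1-\rho)$. Put $\varepsilon=1-U(\mathbf y)/V(x_0)$. We have $\nu_s-s\ge\nu_0$ for all $s$, and $\nu_s-s\ge R_T$ for $s\ge T$. These two facts give

$$
\mathbb E\rho^{\nu_0}\ge1-\varepsilon,\qquad\mathbb E(1-\rho^{R_T})\le\rho^{s_0-T}\varepsilon. \tag{A.8}
$$

Assume from now on that

$$
\varepsilon\le10^{-6}\,\tau\frac{\log K}K, \tag{A.9}
$$

so that $\varepsilon\le K^{-1/2}\log K$. We show that some material has more than $K$ reversals. This will prove the theorem, since $\tau\ge\frac18\log(KB)$ in case (a).

*Step 3: the chain rarely stops.* By concavity, $1-\rho^r\ge(r/T)(1-\rho^T)\ge r/(2T)$ for $0\le r\le T$. Hence (A.5) and (A.8) give

$$
\frac1T\sum_{t<T}\ell_t=\frac{\mathbb ER_T}T\le15K^{1/8}\varepsilon .
$$

Consider the $4(K+1)$ *windows* $\{t,t+1,t+2,t+3\}$ with $t=0,3,\dots,12K+9$. Put $\bar\ell_t=\ell_t+\dots+\ell_{t+3}$. Each date lies in at most two windows, and all these dates are less than $T$. The average of $\bar\ell_t$ over the windows is therefore at most $100K^{-3/8}\log K$. For large $K$, Markov's inequality shows that at least three quarters of the windows satisfy

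$$
\bar\ell_t\le K^{-1/3}. \tag{A.10}
$$

*Step 4: some frequency survives.* For $t\le T$, let

$$
F_t(z)=\mathbb Ez^{R_t}=\sum_{s=0}^tf_t^sz^{t-s}.
$$

We define power series $G_t$ as in Lemma 6.3 such that

$$
G_t(\rho)\ge1-e^2\varepsilon,\qquad|F_t(z)-G_t(z)|\le2\ell_t\quad\text{for }|z|=1. \tag{A.11}
$$

In case (b), take $G_t=F_t$. Then (A.11) follows from $R_t\le R_T$, (A.5), and (A.8).

In case (a), take $G_t(z)=\sum_{l\ge0}J_l^0z^l$ for every $t$. Since $J_l^0=\Pr(\nu_0=l)$, the first part of (A.11) follows from (A.8). Perishability gives $J_t^s\le J_{t-1}^{s-1}$ for $1\le s\le t\le T$, and so $J_t^s\le J_{t-s}^0$. The polynomial $\sum_{s=0}^tJ_t^sz^{t-s}$ is thus dominated, coefficient by coefficient, by both $F_t$ and $G_t$. Its coefficients sum to $1-\ell_t$, so on the unit circle it is within $\ell_t$ of each of them. This proves the second part.

For large $K$, we have $\log(1/G_t(\rho))\le15\varepsilon$ and $T\le14K$. Lemma 6.3, (A.5), and (A.9) yield

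$$
\frac1{|I|}\int_I\log\frac1{|G_t(e^{-i\omega})|}\,d\omega\le\frac{600\,T\varepsilon}{\tau}<\frac1{16}\log K .
$$

Average this inequality over the windows. There is then a single $\omega'\in I$ at which the window average of $\log(1/|G_t(e^{-i\omega'})|)$ is at most $\frac1{16}\log K$. These logarithms are nonnegative, so at least three quarters of the windows satisfy

$$
|G_t(e^{-i\omega'})|\ge K^{-1/4}. \tag{A.12}
$$

Call a window *good* if both (A.10) and (A.12) hold. There are at least $2(K+1)$ good windows.

Choose $\omega\in\Omega$ with $|\omega-\omega'|\le T^{-2}$. Since $0\le R_t\le T$, we have $|F_t(e^{-i\omega})-F_t(e^{-i\omega'})|\le1/T$. On every good window, for large $K$,

$$
A_t:=|F_t(e^{-i\omega})|\ge K^{-1/4}-2K^{-1/3}-T^{-1}\ge\tfrac12K^{-1/4}. \tag{A.13}
$$

*Step 5: counting reversals.* Let $m_t$ be the stock of material $\omega$ in $y_t$. For $t\le T$, (A.7) shows that $m_t$ is within $2\ell_t$ of

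$$
1+\mathbb E\cos(\omega X_t)=1+\operatorname{Re}\big(e^{i\omega t}F_t(e^{-i\omega})\big).
$$

Also $|F_{t+1}-F_t|\le2\ell_t$ on the unit circle. In the window starting at $t$, we therefore have

$$
\Big|m_{t+k}-1-\operatorname{Re}\big(e^{i\omega(t+k)}F_t(e^{-i\omega})\big)\Big|\le2\bar\ell_t,\qquad k=0,1,2,3 .
$$

Taking differences, we find an angle $\psi$, depending on the window, such that

$$
\big|m_{t+k+1}-m_{t+k}-2A_t\sin(\omega/2)\cos(\psi+k\omega)\big|\le4\bar\ell_t,\qquad k=0,1,2 .
$$

The angles $\psi$, $\psi+\omega$, $\psi+2\omega$ cut the circle into arcs of lengths $\omega$, $\omega$, $2\pi-2\omega$, each at most $4\pi/5$. So one of these angles is within $2\pi/5$ of $0$, and another is within $2\pi/5$ of $\pi$. Furthermore,

$$
2\sin(\omega/2)\cos(2\pi/5)\ge2\sin(3\pi/10)\cos(2\pi/5)=\tfrac12 .
$$

By (A.10) and (A.13), a good window contains one increment that is at least $\frac14K^{-1/4}-4K^{-1/3}$ and another that is at most the negative of this number. The number is positive for large $K$.

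Different windows have no increment in common. Material $\omega$ therefore has at least $2(K+1)$ reversals. Hence no $K$-monotonic path satisfies (A.9), and $L_K\ge10^{-6}\tau(\log K)/K$. □

### 6.6. Proposition 4.3

**(a).** For $x,y\ge0$, let $(x,y)\in D$ if there is $J\in\mathbb R^2$ with $0\le J\le x$, $J^1+J^2\le1$, and

$$
y^1\le x^1-J^1+J^2,\qquad y^2\le x^2-J^2+J^1 .
$$

Let $u(x,y)$ be the largest admissible value of $J^1+J^2$, and let $x_0=(1,0)$. The assumptions hold, and every stock is sustainable. Alternating between $(1,0)$ and $(0,1)$ gives $V(x_0)=1/(1-\rho)$, so $B(x_0)=1$.

Take a feasible path with maximizing activity levels, and put $\ell_t=1-u(x_t,x_{t+1})$. Let $p_t$ be the stock of good 1 at even dates and of good 2 at odd dates, and let $q_t$ be the other stock. Denote the corresponding activity levels by $J_t^p$ and $J_t^q$. The total stock never exceeds one, so

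$$
p_t-J_t^p\le1-q_t-J_t^p\le1-J_t^q-J_t^p=\ell_t .
$$

It follows that

$$
q_{t+1}\le p_t-J_t^p+J_t^q\le q_t+\ell_t,\qquad p_t\ge J_t^p\ge1-\ell_t-q_t .
$$

Suppose that $\sum_{t=0}^{K+2}\ell_t<1/2$. Since $q_0=0$, we get $q_t<1/2<p_t$ for all $t\le K+2$, and good 1 has at least $K+1$ reversals. Every $K$-monotonic path therefore has $\sum_{t=0}^{K+2}\ell_t\ge1/2$. Its loss ratio is

$$
(1-\rho)\sum_{t\ge0}\rho^t\ell_t\ge\frac{(1-\rho)\rho^{K+2}}2 .
$$

The last assertion follows from $(1-1/(K+3))^{K+2}\ge1/e$.

**(b).** Let $D=\{(x,y)\ge0:y^1\le x^2,\ y^2\le x^1\}$, $u(x,y)=\min\{x^1+x^2,1\}$, and $x_0=(1,0)$. Again $V(x_0)=1/(1-\rho)$ and $B(x_0)=1$. If $x_t\ne0$, then good 1 is alternately positive and zero at the dates $0,\dots,t$, so it has at least $t-1$ reversals. A $K$-monotonic path thus has $x_t=0$ for $t\ge K+2$. Hence $L_K\ge\rho^{K+2}$. □
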